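# The resolution limit of iterative thresholding with functional feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Song tested their algorithm AdptNST+HT+$f$-FB on super-resolution, where its restricted isometry theory does not apply. We ask how far apart $s$ spikes on a grid of $N$ points must be for the unmodified algorithm to recover them from $M$ consecutive Fourier coefficients. Fix the ratio $M/N$. With $f(k)=k$, a separation of $O(\log s)$ grid points suffices. With the original choice $f(k)=s$, the required separation is at most polynomial in $s$ if $N-M$ divides $N$, and exponential in $s$ otherwise. The same dichotomy holds for the accelerated choices $2k$ and $k^2$, capped at $s$. For $f(k)=s$ and $M\le N/2$, the required separation lies between $(cN/M)^{s+1}$ and $(CN/M)^{s+1}$. A row weighting, which changes the feedback but not the null space tuning, removes the exponential.

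## 1 Introduction

Super-resolution on a grid asks for a sparse vector $x\in\mathbb C^N$ given its low frequencies:
$$y=Ax,\qquad A_{\ell t}=N^{-1/2}e^{-2\pi i\ell t/N},\qquad 0\le \ell<M,\quad t\in\mathbb Z_N .$$
Put $\mu=M/N<1$, so that $1/\mu$ is the super-resolution factor.

Convex relaxation solves this problem once the spikes are $C/\mu$ grid points apart [6]. Greedy methods suffer from the coherence of neighbouring columns. They are therefore usually modified, by forbidding the selection of neighbours [7, 8] or by windowing and local refinement [9]. For signals whose own spikes cluster, noise is amplified by a power of $1/\mu$ that grows with the size of the cluster [10–12].

The algorithm AdptNST+HT+$f$-FB of Han, Li and Song [1] has no such modification. Starting from $u^0=0$, it computes
$$
\begin{cases}
x^{k}=u^{k-1}+A^*(AA^*)^{-1}(y-Au^{k-1}),\\
T_k=\text{the indices of the } f(k)\text{ largest moduli of }x^k,\\
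u^k_{T_k}=A_{T_k}^{+}y,\qquad u^k_{T_k^c}=0 .
\end{cases}
$$
The first line is null space tuning. The last line equals the feedback step of [1], because $Ax^k=y$. Ties are broken by a fixed ordering. The choice $f\equiv s$ gives NST+HT+FB [2]. Since $AA^*=I$ here, the choices $f\equiv s$ and $f(k)=k$ also give hard thresholding pursuit [4] and its graded version [5].

The guarantees in [1–5] rest on restricted isometry constants. That of [1] requires $2\gamma^2+\delta^2<1$, where $\gamma$ is a preconditioned constant of order at least three. For the dimensions $200\times300$ of the experiment in [1, §3.4], three adjacent columns of the matrix above already give $\gamma_3>0.79$, so the condition fails. What separation does the algorithm need, then, and how does this depend on $f$? To our knowledge, the question has not been studied.

The answer is governed by the *lead*
$$n=1+\max_{k\le s}\,(f(k)-k).$$
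For fixed $\mu$, separation $e^{O(n)}\log s$ is sufficient, whatever the amplitudes. When $\mu\in\{\frac12,\frac23,\frac34,\dots\}$, separation $O(n^{5/2}\log s)$ is sufficient (Theorem 2.1). For every other ratio, if $f\le s$, separation $e^{\Omega(n)}$ is necessary, however many iterations are allowed (Theorem 2.2). The ratio $2/3$ used in [1] happens to be exceptional.

The cause is that spare indices settle on the side lobes of a large spike. If they are denser than $\mu$, the feedback turns the faint tail of a distant spike into exponentially large coefficients, and thresholding never removes them. For $\mu=a/q$ in lowest terms, the side lobes vanish on the multiples of $q$. The spare indices thus reach density $1-1/q$, which exceeds $\mu$ unless $a=q-1$.

We use the following notation. $S$ is the support of $x$, and $|t|$ is the cyclic distance from $t$ to $0$. The columns of $A$ are $a_t$, and $P=A^*A$ is the projection onto its row space. We write
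$$p(t)=|P_{t0}|,\qquad \zeta_t=e^{2\pi it/N},\qquad \phi_\ell=(\zeta_t^\ell)_t .$$
Positive constants $c,C$ are absolute, and $c_\mu,C_\mu$ depend only on $\mu$. Their values may change from line to line.

## 2 Main results

### 2.1 Properties of the low-pass matrix

**Definition 2.1.** Let $s\ge2$. A *schedule* is a nondecreasing $f:\mathbb N\to\mathbb N$ with $f(k)\ge k$ for $k\le s$. It is *capped* if $f(k)\le s$ for all $k$.

**Definition 2.2.** A signal is *$\Delta$-separated* if its spikes are at mutual cyclic distance at least $\Delta$. The *resolution limit* $\Delta_f(s,\mu)$ is the least positive integer $\Delta$ such that, whenever $M/N=\mu$, every $\Delta$-separated $x$ with $s$ spikes satisfies $u^k=x$ for some $k$.

Below, $M\ge2$ and $N>4n$, which is automatic in every application. Note that $p(0)=\mu$.

**Lemma 2.1.** *There is an absolute $c_0\in(0,\frac12]$ such that, for $t\neq0$,*
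$$\frac{|\sin\pi\mu t|}{\pi|t|}\le p(t)\le\frac{|\sin\pi\mu t|}{2|t|},\qquad 1-4\mu^2|t|^2\le\frac{p(t)}\mu\le1-c_0\min(1,\mu|t|)^2 .$$

*Proof.* The first pair follows from $p(t)=|\sin\pi\mu t|/(N\sin(\pi|t|/N))$.

Next, $(p(t)/\mu)^2$ is the mean of $\cos\theta$ over $\theta=2\pi(\ell-\ell')|t|/N$, $0\le\ell,\ell'<M$. The mean of $\theta^2$ lies between $\frac12\pi^2\mu^2|t|^2$ and $\frac23\pi^2\mu^2|t|^2$. The lower bound follows from $\cos\theta\ge1-\theta^2/2$. For the upper bound, use $\cos\theta\le1-c\theta^2$ if $\mu|t|\le\frac34$, and $p(t)/\mu\le\frac23$ otherwise. ∎

Set
$$\lambda=\frac{\sin\pi\mu}{4\pi n}\le\frac{\min(\mu,1-\mu)}{4n},\qquad L=\frac1\lambda .$$
Of any two consecutive integers, one has $|\sin\pi\mu t|\ge\frac12\sin\pi\mu$. Hence
$$p(t)\ge\lambda\quad\text{for at least $n$ of the indices } 1,\dots,2n. \tag{1}$$

**Definition 2.3.** A *cluster at $\sigma$* is a set $K\ni\sigma$ with $|K|\le n$ and $p(t-\sigma)\ge\lambda/2$ for all $t\in K$. Such a set lies within distance $L$ of $\sigma$.

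The range of $P$ consists of the polynomials in $\zeta_t$ of degree less than $M$. Each element $g$ of it satisfies $|g(t)|\le\sqrt\mu\|g\|_2$. For $|T|\le M$, the matrix $G=P_{TT}$ is invertible because $A_T$ is a Vandermonde matrix.

Put $F=P_{\cdot T}G^{-1}$. Its column $F_j$ is the element of least norm in the range of $P$ that equals $1$ at $j$ and $0$ on $T\setminus\{j\}$. In particular, enlarging $T$ cannot decrease $\|F_j\|_2$. Moreover,
$$\|F_j\|_2^2=(G^{-1})_{jj},\qquad (A_T^+a_t)_j=\overline{F_j(t)}. \tag{2}$$
When $\phi_\ell$ is multiplied by $F$ or $G^{-1}$, it is understood to be restricted to $T$.

The next lemma collects estimates of known type. Part (a) uses the interpolation method of [12], and part (b) the averaging argument of [13].

**Lemma 2.2.** *Let $|T|=m$.*

*(a) If $M\ge2m$, then $\|F_j\|_2\le\sqrt{2/\mu}\,(4e/\mu)^{m-1}$.*

*(b) If $M\ge4m^3$, then $\phi_\ell^*G^{-1}\phi_\ell\le Cm^6/\mu$ for $-1\le\ell\le M$.*

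*Proof.* (a) For $h\in T\setminus\{j\}$, let $d_h=\lfloor\min(\frac M{2m},\frac N{2|j-h|})\rfloor$. Then $|1-\zeta_{j-h}^{d_h}|\ge\min(1,\mu|j-h|/m)$. With $M'=\lceil M/2\rceil$, the function
$$t\mapsto\frac1{M'}\sum_{\ell<M'}\zeta_{t-j}^\ell\ \prod_{h\in T\setminus\{j\}}\frac{1-\zeta_{t-h}^{d_h}}{1-\zeta_{j-h}^{d_h}}$$
lies in the range of $P$ and agrees with $F_j$ on $T$. Its first factor has norm at most $\sqrt{2/\mu}$. The $r$-th nearest $h$ has $|j-h|\ge r/2$. The product is therefore bounded by $\prod_{r=1}^{m-1}4m/(\mu r)\le(4e/\mu)^{m-1}$.

(b) For $z$ supported on $T$, put $g(\ell)=\phi_\ell^*z$. Then $z^*Gz=N^{-1}\sum_{\ell'=0}^{M-1}|g(\ell')|^2$, so it suffices to prove
$$|g(\ell)|^2\le \frac{Cm^6}M\sum_{\ell'=0}^{M-1}|g(\ell')|^2. \tag{3}$$

Let $\rho=1-1/m$ and $\psi(X)=(1-X)\sum_{r=0}^{m^2-1}(\rho X)^r$. On the unit circle, $|\psi|\le\frac2{1+\rho}(1+\rho^{m^2})$, and so $|\psi|^m\le2e$. For an integer $d$, write
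$$\prod_{j\in T}\psi(\zeta_j^dX)=\sum_{r=0}^{m^3}R_rX^r .$$
Then $R_0=1$ and $\sum|R_r|^2\le4e^2$. Since $\psi(1)=0$, we have $\sum_rR_r\,g(\ell+rd)=0$. Hence
$$|g(\ell)|^2\le4e^2\sum_{r=1}^{m^3}|g(\ell+rd)|^2 .$$
Average over $1\le|d|\le M/(4m^3)$, taking $d>0$ if $\ell\le M/2$ and $d<0$ otherwise. For each $r$, the points $\ell+rd$ are distinct and lie in $[0,M-1]$. This gives (3). ∎

We now compute the feedback that $T$ receives from a distant spike. The proof uses the classical fact that inversion preserves low displacement rank [14].

**Lemma 2.3.** *Let $|T|=m$ and $M\ge4m^3$. Put $\alpha=G^{-1}\phi_{-1}$, $\alpha'=G^{-1}\phi_{M-1}$, $b_j=|\alpha_j|+|\alpha'_j|$ and $r_\ell=F\phi_\ell$. Then*
$$N(\zeta_j-\zeta_t)F_j(t)=(1-r_0(t))\,\overline{\alpha_j}-(\zeta_t^M-r_M(t))\,\overline{\alpha_j'}. \tag{4}$$
*Consequently, for $t\ne j$,*
$$|F_j(t)|\le\frac{Cm^3b_j}{|t-j|}\le\frac{(C/\mu)^m}{|t-j|}. \tag{5}$$

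*Proof.* Let $D=\operatorname{diag}(\zeta_t)$. Since $P=N^{-1}\sum_{\ell=0}^{M-1}\phi_\ell\phi_\ell^*$, the commutator telescopes:
$$X:=PD-DP=N^{-1}(\phi_0\phi_{-1}^*-\phi_M\phi_{M-1}^*).$$
Expanding shows that $FD_{TT}-DF=(X_{\cdot T}-FX_{TT})G^{-1}$. The $(t,j)$ entry of this identity is (4).

By Lemma 2.2(b), for $\ell\in\{0,M\}$,
$$|r_\ell(t)|\le\sqrt\mu\|r_\ell\|_2=(\mu\,\phi_\ell^*G^{-1}\phi_\ell)^{1/2}\le Cm^3 .$$
Also $N|\zeta_j-\zeta_t|\ge4|t-j|$, which gives the first inequality in (5). By Cauchy–Schwarz, $b_j\le Cm^3\mu^{-1/2}\|F_j\|_2$. Lemma 2.2(a) then gives the second. ∎

**Lemma 2.4.** *Let $T\subset[-L,L]$, $|T|\le n$, $M\ge4n^3$ and $\Delta\ge CLn^6/\mu$. Suppose that $\Delta\le|t_1|,|t_2|\le2\Delta$ and $|\zeta_{t_1}^M-\zeta_{t_2}^M|\ge1$. If $\|F_j\|_2\ge2$, then*
$$|F_j(t_1)|+|F_j(t_2)|\ge\frac{c\,\|F_j\|_2}{\sqrt\mu\,n^3\Delta}.$$

*Proof.* For $\ell\in\{0,M\}$,
$$r_\ell(t)=\frac1N\sum_{\ell'=0}^{M-1}\zeta_t^{\ell'}g(\ell'),\qquad g(\ell')=\phi_{\ell'}^*G^{-1}\phi_\ell .$$
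Here $|g(\ell')|\le Cn^6/\mu$ by Lemma 2.2(b). The real and imaginary parts of $g$ are samples of trigonometric polynomials of degree at most $L$, so each has $O(L)$ monotone pieces. The sequence $g$ thus has variation at most $CLn^6/\mu$.

The partial sums of $\zeta_t^{\ell'}$ are bounded by $N/(2|t|)$. Summation by parts gives $|r_\ell(t_\nu)|\le1/12$ for $\nu=1,2$.

The numbers $Y_\nu=\overline{\alpha_j}-\zeta_{t_\nu}^M\overline{\alpha'_j}$ satisfy $|\alpha_j'|\le|Y_1|+|Y_2|$, and hence $b_j\le3(|Y_1|+|Y_2|)$. Since $N|\zeta_j-\zeta_{t_\nu}|\le C\Delta$, formula (4) yields
$$|F_j(t_1)|+|F_j(t_2)|\ge cb_j/\Delta .$$

It remains to bound $b_j$ from below. Use $|F_j(t)|^2\le\mu\|F_j\|_2^2$ for $0<|t-j|\le1/(8\mu)$, and (5) for larger distances. Then
$$\|F_j\|_2^2\le1+\tfrac14\|F_j\|_2^2+C\mu n^6b_j^2 ,$$
so $b_j\ge c\|F_j\|_2/(\sqrt\mu\,n^3)$. ∎

### 2.2 Sufficient separation

Replacing $(A,y)$ by $(WA,Wy)$, with $W$ invertible, alters only the feedback. We allow this in the next lemma for later use.

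**Lemma 2.5.** *Let $f$ be a schedule of lead $n$. Suppose that*
$$\|(WA_K)^+Wa_t\|_2\le B/|t-\sigma| \tag{6}$$
*whenever $K$ is a cluster at $\sigma$ and $|t-\sigma|\ge\Delta/2$. Suppose also that*
$$\Delta\ge\frac C\lambda\Big(B+\frac1{\mu^2(1-\mu)}\Big)\log s. \tag{7}$$
*Then the algorithm applied to $(WA,Wy)$ recovers every $\Delta$-separated signal with $s$ spikes within $s$ iterations.*

*Proof.* Put $\beta=4\log(es)/\Delta$. By separation, for every $t$,
$$\sum_{\sigma\in S,\ |t-\sigma|\ge\Delta/2}|t-\sigma|^{-1}\le\beta .$$
By (7), $L\le\Delta/4$, $B\beta\le\lambda/32$, and $\beta\le c\lambda\mu^2(1-\mu)$ with $c$ as small as we wish.

Let $T_0=\emptyset$, $U=S\setminus T_k$ and $Z=\|x_U\|_\infty$. We prove the following by induction on $k$, until $U$ is empty:

1. $T_k$ is a union of clusters, one at each point of $S\cap T_k$.
2. $|S\cap T_k|\ge k$.
3. $|x_\sigma|\ge\frac{1+\mu}2Z$ for $\sigma\in S\cap T_k$.

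Assume that they hold at $k$ and that $U\neq\emptyset$. Then $k<s$.

Write $v=x-u^k=\sum_{\sigma\in S}v^\sigma$, where $v^\sigma$ is supported within distance $L$ of $\sigma$. For $\sigma\in U$, the vector $v^\sigma$ is the spike of $x$ at $\sigma$. Let $E=\max_\sigma\|v^\sigma\|_1$.

If $K$ is the cluster at $\sigma\in S\cap T_k$, the normal equations indexed by $K$ give
$$v^\sigma=-\sum_{t\notin K}v_t\,(WA_K)^+Wa_t .$$
Therefore $\|v^\sigma\|_2\le2B\beta E\le\lambda E/16$. In particular $\|v^\sigma\|_1<E$ for these $\sigma$, and so $E=Z$.

Now $x^{k+1}=x-(I-P)v$. At an index $t$, the terms $v^\sigma$ with $|t-\sigma|\ge\Delta/2$ contribute at most $\beta Z$ in total. At most one other term is present. Hence
$$\big||x_t^{k+1}|-|x_\sigma|\,p(t-\sigma)\big|\le\beta Z\qquad\text{if }\sigma\in U,\ |t-\sigma|<\Delta/2, \tag{8}$$
$$|x_t^{k+1}-x_t|\le\lambda Z/8\qquad\text{for all other }t. \tag{9}$$

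By statement 3, the entries on $S\cap T_k$ exceed $(\mu+\beta)Z$, which bounds all the other entries. These indices are therefore retained. A largest missing spike $\sigma^*$ has an entry of size at least $(\mu-\beta)Z$. By Lemma 2.1, this exceeds every entry outside $S$. Since $f(k+1)\ge k+1$, statement 2 follows at $k+1$.

By (1) and (8), there are $n$ indices near $\sigma^*$ with entries of size at least $(\lambda-\beta)Z$. Together with $S\cap T_k$, they number at least $k+n\ge f(k+1)$. Every selected index therefore reaches this level. By (9), a selected $t\notin S\cap T_k$ must fall under (8), with
$$|x_\sigma|\,p(t-\sigma)\ge\lambda Z/2 .$$
Thus $p(t-\sigma)\ge\lambda/2$ and $\mu|x_\sigma|\ge\lambda Z/2$. If $t\ne\sigma$, then
$$|x_\sigma^{k+1}|-|x_t^{k+1}|\ge(c_0\mu^2\lambda/2-2\beta)Z>0,$$
so $\sigma$ is selected as well. Also $|T_{k+1}\setminus S|\le f(k+1)-(k+1)\le n-1$. This proves statement 1.

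Finally, if $\sigma\in U$ is selected and $\sigma'\in U$ is not, then (8) gives
$$|x_{\sigma'}|\le(1+4\beta/\lambda)|x_\sigma|\le\tfrac2{1+\mu}|x_\sigma| .$$
This proves statement 3.

Hence $S\subset T_k$ for some $k\le s$. Since $M\ge\mu s\Delta\ge|T_k|$, the matrix $A_{T_k}$ is injective, and $u^k=x$. ∎

**Lemma 2.6.** *Let $\mu=1-1/q$ for an integer $q\geq2$, and let $N\ge4L$. Every cluster $K$ satisfies $\|P_{KK}^{-1}\|\le C_\mu n$.*

*Proof.* By translation, let $K$ be a cluster at $0$. Since $p$ vanishes at the nonzero multiples of $q$, the set $K$ contains none of them. Let $z$ be supported on $K$, and put $\hat z(\ell)=N^{-1/2}\phi_\ell^*z$. Then
$$\sum_{r=0}^{q-1}\hat z(\ell+rN/q)=qN^{-1/2}z_0\qquad\text{for all }\ell .$$

Put $z'=z-qz_0(I-P)\mathbf 1_{\{0\}}$. For $0\le\ell<M$, we have $\hat z'(\ell)=\hat z(\ell)$. For $M\le\ell<N$,
$$\hat z'(\ell)=-\sum_{r=1}^{q-1}\hat z(\ell+rN/q).$$
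Because $N-M=N/q$, the frequencies on the right run exactly once through $0,\dots,M-1$ modulo $N$. Therefore $\|z'\|_2^2\le q\|Az\|_2^2$.

For $L<t\le2L$, we have $|z'_t|=q|z_0|p(t)$. Lemma 2.1 gives $\sum_{L<t\le2L}p(t)^2\ge c_\mu/L$. It follows that $|z_0|\le C_\mu\sqrt L\|Az\|_2$. Hence
$$\|z\|_2\le\|z'\|_2+q|z_0|\le C_\mu\sqrt n\,\|Az\|_2 .\qquad∎$$

**Theorem 2.1.** *Let $f$ be a schedule of lead $n$. AdptNST+HT+$f$-FB recovers every $\Delta$-separated signal with $s$ spikes within $s$ iterations in each of the following cases:*

*(a) $\Delta\ge e^{C_\mu n}\log s$;*

*(b) $\mu\le\frac12$, $n\ge2$ and $\Delta\ge(C/\mu)^{n+1}\log s$;*

*(c) $N-M$ divides $N$ and $\Delta\ge C_\mu n^{5/2}\log s$.*

*Proof.* Apply Lemma 2.5 with $W=I$. In each case $\Delta\ge4L$. For $j\in K$ and $t$ as in (6), this gives $|t-j|\ge|t-\sigma|/2$.

In (a) and (b), $M\ge\mu\Delta\ge4n^3$. By (2) and (5), condition (6) holds with $B=(C/\mu)^n$. Then (7) holds, since $\lambda^{-1}\le C_\mu n$ in general and $\lambda^{-1}\le2\pi n/\mu$ for $\mu\le\frac12$.

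In (c), $A_K^+a_t=P_{KK}^{-1}P_{Kt}$ and $\|P_{Kt}\|_2\le\sqrt n/|t-\sigma|$. Lemma 2.6 gives (6) with $B=C_\mu n^{3/2}$, and (7) follows. ∎

### 2.3 Necessary separation

Let $\varepsilon=c\mu^2\lambda$ with a sufficiently small absolute $c$. Call a nonempty set $K$ with $|K|\le n$ a *top set* if
$$p(t)\ge p(t')-\varepsilon\qquad\text{for all } t\in K,\ t'\notin K .$$
A top set contains $0$ by Lemma 2.1. By (1), at least $n+1$ indices, counting $0$, have $p\ge\lambda$. One of them lies outside $K$, so every top set is a cluster at $0$.

Call $Q$ a *core of strength $\Theta$* if $0\in Q$, $|Q|\ge3$, and the functions $F_j$ associated with $T=Q$ satisfy $\|F_j\|_2\ge\Theta$ for every $j\in Q$. The bound must hold at the edges of $Q$ too, since otherwise thresholding could erode the set from outside.

**Lemma 2.7.** *Let $K_0$ be a top set of size $n$.*

*(a) If $N-M$ does not divide $N$ and $n\ge C_\mu$, then $K_0$ contains a core of strength $e^{c_\mu n}$.*

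*(b) If $\mu\le\frac12$ and $n\ge3$, then $K_0$ is itself a core of strength $\mu^{-1/2}(c/\mu)^{n-1}$.*

*Proof.* (a) Write $\mu=a/q$ in lowest terms. By hypothesis, $\rho:=1-1/q>\mu$. Put $r=\lfloor n/(4q)\rfloor$ and
$$Q=\{0\}\cup\{t:\ |t|\le r,\ q\nmid t\}.$$
On $Q\setminus\{0\}$ we have $p\ge2/(\pi qr)$. If such an index were missing from $K_0$, then $p\ge1/(\pi qr)$ on all of $K_0$. At most $\pi qr+1<n$ indices satisfy this inequality. Hence $Q\subset K_0$.

Let $\Omega_R$ be the disc with diameter $[-1,R]$, and let $g_R$ be its Green function with pole at $0$. As $R\to\infty$, $g_R(t)$ increases to the half-plane Green function $\log|1+2/t|$. This function is integrable on $(-1,0)$ but not on $(0,\infty)$. Since $\rho>\mu$, we can fix $R=R(\mu)$ such that
$$\kappa:=\rho\int_0^Rg_R-\mu\int_{-1}^Rg_R>0 .$$

Let $j\in Q$ with $-r\le j\le0$; the other case is symmetric. The function $H(t)=e^{-i\pi(M-1)t/N}F_j(t)$ extends to an entire function with
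$$|H(j)|=1,\qquad |H(t)|\le\|F_j\|_2\,e^{\pi\mu|\operatorname{Im}t|}.$$
It vanishes at $j+d$ whenever $1\le d\le r$ and $q\nmid j+d$.

Apply the Poisson–Jensen formula at $j$ on the disc $j+\tau\Omega_R$, where $\tau=r/R$. The Riesz measure of $\pi|\operatorname{Im}t|$ is Lebesgue measure on $\mathbb R$. Its integral against harmonic measure at $j$ is therefore $\tau\int_{-1}^Rg_R$. We obtain
$$\log\|F_j\|_2\ \ge\sum_{1\le d\le r,\ q\nmid j+d}g_R(d/\tau)-\mu\tau\int_{-1}^Rg_R=(\kappa+o(1))\tau$$
as $r\to\infty$. The Riemann sum converges uniformly in $j$, because $g_R$ is decreasing and integrable on $(0,R)$. This proves (a).

(b) We first show that $K_0\subset[-Cn,Cn]$.

Suppose that $5\mu^2n^2\le c_0$. The indices $0,\dots,n$ have $p\ge\mu(1-4\mu^2n^2)$, so $p>\mu(1-5\mu^2n^2)$ on $K_0$. Lemma 2.1 then gives $|t|\le n\sqrt{5/c_0}$ on $K_0$.

Otherwise $\mu n\ge c$. Each period of $|\sin\pi\mu t|$ contains at least $1/(3\mu)$ integers at which this function is at least $\frac12$. For a suitable absolute $C_1$, more than $n$ integers in $[1,C_1n]$ therefore have $p\ge1/(2\pi C_1n)$. (If $N\le 2C_1n$, the inclusion is trivial.) Thus $p\ge1/(4\pi C_1n)$ on $K_0$, and $|t|\le2\pi C_1n$ there.

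Now let $z_j=\prod_{h\in K_0\setminus\{j\}}(j-h)^{-1}$ for $j\in K_0$, so that $|z_j|\ge(Cn)^{-(n-1)}$. The sum $\sum_jz_je^{-i\theta j}$ is a divided difference of $e^{-i\theta t}$. Its modulus is at most $|\theta|^{n-1}/(n-1)!$. Hence
$$|z_j|=|\langle Pz,F_j\rangle|\le\|Az\|_2\|F_j\|_2\le\sqrt\mu\,\frac{(2\pi\mu)^{n-1}}{(n-1)!}\|F_j\|_2 .$$
The claim follows from $(n-1)!\ge(n/e)^{n-1}$. ∎

**Lemma 2.8.** *Let $f$ be a capped schedule of lead $n\ge3$. Suppose that every top set of size $n$ contains a core of strength $\Theta\ge2$. Let $\Delta$ be an integer, and assume*
$$CLn^6/\mu\le\Delta\le c\,\Theta\mu^{-3/2}n^{-3},\qquad N\ge(C/\mu)^{Cs}\Delta .$$
*Then some $\Delta$-separated signal with $s$ spikes has two spikes that are never selected.*

*Proof.* **The signal.** Let $t_1=-\Delta$. Choose $t_2\in[\Delta,2\Delta]$ with $|\zeta_{t_1}^M-\zeta_{t_2}^M|\ge1$. This is possible because $\zeta_t^M=e^{2\pi i\mu t}$ and $\Delta\ge1/\min(\mu,1-\mu)$.

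The matrix $P$ becomes real after conjugation by the diagonal matrix with entries $\chi_t=e^{i\pi(M-1)t/N}$, $0\le t<N$. Let $z$ have entries $\chi_{t_1}$ at $t_1$ and $i\chi_{t_2}$ at $t_2$, and zeros elsewhere. The two spikes then contribute to any feedback at right angles. By (2), for every cluster $K$ and its functions $F_j$,
$$|(A_K^+Az)_j|^2=|F_j(t_1)|^2+|F_j(t_2)|^2. \tag{10}$$

Let $S'=\{\lfloor rN/s\rfloor:1\le r\le s-3\}$. The points of $S'$ are at distance at least $N/(2s)$ from each other and from $[-2\Delta,2\Delta]$. Choose $k_0$ with $f(k_0)=k_0+n-1$. Since $f$ is capped, $k_0-1\le s-3$. Pick distinct $\sigma_1,\dots,\sigma_{k_0-1}\in S'$, and put $\sigma_{k_0}=0$.

Define $x$ to equal $z$ on $\{t_1,t_2\}$, to equal $h_k=N^{k_0+1-k}$ at $\sigma_k$, and to equal $4$ on the rest of $S'$. It is zero elsewhere.

Below, a quantity is *negligible* if it is bounded by $(C'/\mu)^{C's}/N$ for an absolute $C'$. Taking $C$ large in the hypothesis on $N$ makes all such errors smaller than $\varepsilon/2$.

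**Formation of the core.** We claim that, for $k\le k_0$, the set $T_k$ consists of $\sigma_1,\dots,\sigma_{k-1}$ and the translate by $\sigma_k$ of a top set.

Assume this for $k-1$, and let $T=T_{k-1}$, which is empty if $k=1$. Then
$$x^k=x_T+Px_{T^c}+(I-P)w,\qquad w=A_T^+Ax_{T^c}.$$
The missing spikes are at distance at least $N/(4s)$ from $T$. By (5), $\|w\|_2/h_k$ is negligible. Every missing spike other than $\sigma_k$ has size at most $4h_k/N$.

Thus, away from $\sigma_1,\dots,\sigma_{k-1}$, the ratio $|x_t^k|/h_k$ is within $\varepsilon/2$ of $p(t-\sigma_k)$. At those $k-1$ indices it is much larger. Since $1\le f(k)-(k-1)\le n$, the claim follows.

At step $k_0$, the top set $K_0$ has size $n$. Let $Q\subset K_0$ be a core of strength $\Theta$, and put $Q'=Q\cup\{\sigma_1,\dots,\sigma_{k_0-1}\}$.

**Persistence of the core.** We show that
$$Q'\subset T_k\subset K_0\cup S'\qquad\text{for all }k\ge k_0. \tag{11}$$
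Assume this for $T=T_k$. Put
$$K=T\cap K_0,\qquad w=A_K^+Az,\qquad v^\circ=z-w+x_{S'\setminus T}.$$
The error $v=x-u^k$ agrees with $v^\circ$ off $T$, and $(Pv)_T=0$. Hence
$$v-v^\circ=-P_{TT}^{-1}(Pv^\circ)_T .$$
Since $P(z-w)$ vanishes on $K$, the vector $(Pv^\circ)_T$ involves only interactions across distances of at least $N/(2s)$. By Lemma 2.2(a), both $\|P_{TT}^{-1}\|$ and $\|v^\circ\|_1$ are at most $(C'/\mu)^{C's}$. So $\|v-v^\circ\|_2$ is negligible.

By (10), Lemma 2.4 and the upper bound on $\Delta$, we have $|w_j|\ge5\mu$ for $j\in Q$. At $j=0$, the amplitude $N$ dominates $w_0$. Moreover,
$$\|P(z-w)\|_\infty\le\sqrt\mu\,\|A(z-w)\|_2\le\sqrt\mu\,\|Az\|_2\le2\mu .$$
The vector $x^{k+1}$ equals $u^k$ on $T$ and $Pv$ off $T$. Any index is at distance less than $N/(4s)$ from at most one of $[-2\Delta,2\Delta]$ and the points of $S'$. Up to negligible errors, we therefore have
$$|x_t^{k+1}|\ \begin{cases}\ge5\mu,&t\in Q',\\ \ge4,&t\in S'\cap T,\\ =4\mu,&t\in S'\setminus T,\\ \le4\mu(1-c_0\mu^2),&t\notin T\cup S'.\end{cases} \tag{12}$$

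The entries on $Q'$ exceed all entries outside $T$. Since $f$ is nondecreasing, $Q'$ is retained. The set $Q\cup S'$ has at least $s\ge f(k+1)$ elements, and its entries exceed all entries outside $T\cup S'$. Thus $T_{k+1}\subset T\cup S'$.

This proves (11). In particular, $t_1$ and $t_2$ are never selected. ∎

**Theorem 2.2.** *Let $f$ be a capped schedule of lead $n$.*

*(a) If $\mu$ is not of the form $1-1/q$ and $n\ge C_\mu$, then $\Delta_f(s,\mu)\ge e^{c_\mu n}$. A signal witnessing this exists for every $N\ge e^{C_\mu s}$ with $\mu N\in\mathbb N$.*

*(b) If $n\ge3$, then $\Delta_f(s,\mu)\ge(c/\mu)^{n+1}$.*

*Proof.* (a) Take $\Theta$ from Lemma 2.7(a) and $\Delta=\lfloor c\Theta n^{-3}\rfloor$. Since $L\le C_\mu n$, Lemma 2.8 applies for large $n$.

(b) Take $\Theta$ from Lemma 2.7(b) and $\Delta=\lfloor c\Theta\mu^{-3/2}n^{-3}\rfloor$. Here $Ln^6/\mu\le Cn^7/\mu^2$. Thus Lemma 2.8 applies for all $n\ge3$ and all large $N$, provided that $\mu$ is below an absolute constant $\mu_0$. This gives the bound. For $\mu>\mu_0$, it is trivial once $c\le\mu_0$. ∎

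**Remark 2.1.** For NST+HT+FB, $f\equiv s$ and $n=s$. Its resolution limit is therefore $O(s^{5/2}\log s)$ if $\mu=1-1/q$, and $e^{\Theta(s)}$ for every other fixed $\mu$. Uniformly for $\mu\le\frac12$ and $s\ge3$,
$$(c/\mu)^{s+1}\le\Delta_f(s,\mu)\le(C/\mu)^{s+1}.$$
At a nonexceptional ratio, the algorithm fails on some signal with only $O(\log N)$ spikes that are $N^{c_\mu}$ apart.

**Remark 2.2.** For $f\equiv s$, the signal in Theorem 2.2(a) can be given dynamic range at most $C_\mu s^3$.

Replace $x_0=N$ by a real $h\ge C_\mu s^2$. Then $T_1$ is still a top set. It is determined by comparing $O(L)$ quadratic functions of $h$, so it takes $O(L^2)$ values as $h$ varies. Consider the run in which the index $0$ is always kept. Its supports depend on $h$ only through $T_1$. By (12), its sets $K$ decrease, so there are at most $s$ of them.

The actual run coincides with this one if $|h+w_0|\ge5$ for each of these sets. That excludes $O(sL^2)$ intervals of length at most $10$. Some $h\le C_\mu s^3$ therefore remains.

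### 2.4 Weighted feedback

Tapering is a standard way to suppress side lobes, and it is used for greedy super-resolution in [9]. Null space tuning cancels any invertible taper, so the side lobes seen by the thresholding step remain. It is nevertheless enough that the taper acts in the feedback.

**Theorem 2.3.** *Let $M\ge C_\mu n^2\log(en)$. There is a positive diagonal matrix $W$, depending only on $M,N,n$, with the following property. For every schedule of lead $n$, the algorithm applied to $(WA,Wy)$ recovers within $s$ iterations every signal with $s$ spikes and separation*
$$\Delta\ge C_\mu\,n\log(ns).$$

*Proof.* Let $r=\lceil C'_\mu n\log(en)\rceil$. Choose integers $J_1,\dots,J_r\ge M/r$ with $\sum(J_\nu-1)=M-1$. Let $X$ be a sum of independent variables, uniform on $\{0,\dots,J_\nu-1\}$. Put $W_{\ell\ell}^2=N\Pr(X=\ell)>0$.

The Gram matrix $\widetilde G=A^*W^2A$ has entries $\mathbb E\,\zeta_{t-j}^X$. By independence and Lemma 2.1,
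$$|\widetilde G_{tj}|\le\Big(\frac r{2\mu|t-j|}\Big)^r .$$
For $z$ supported on a cluster $K$, we have $z^*\widetilde Gz=\mathbb E|\phi_X^*z|^2$. Condition on all summands of $X$ but the first. Lemma 2.2(a), applied to a band of $J_1\ge2n$ consecutive frequencies, gives $\|\widetilde G_{KK}^{-1}\|\le(Cr/\mu)^{2n}$.

We may assume that $\Delta\ge\max(4L,4r/\mu)$. If $K$ is a cluster at $\sigma$ and $|t-\sigma|\ge\Delta/2$, then
$$\|(WA_K)^+Wa_t\|_2\le\Big(\frac{Cr}\mu\Big)^{2n}\sqrt n\;2^{1-r}\frac r{\mu|t-\sigma|}\le\frac1{|t-\sigma|},$$
provided that $C'_\mu$ is large enough. Lemma 2.5 applies with $B=1$. ∎

## 3 Comparison within the class of AdptNST+HT+$f$-FB algorithms

The table lists the resolution limits proved above for the unweighted algorithm, with $\mu$ fixed and $s\to\infty$.

| $f(k)$ | lead $n$ | $\mu=1-1/q$ | other $\mu$ |
|---|---|---|---|
| $k$ | $1$ | $O(\log s)$ | $O(\log s)$ |
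| $\min(2k,s)$ | $1+\lfloor s/2\rfloor$ | $O(s^{5/2}\log s)$ | $e^{\Theta(s)}$ |
| $\min(k^2,s)$ | $s-O(\sqrt s)$ | $O(s^{5/2}\log s)$ | $e^{\Theta(s)}$ |
| $s$ | $s$ | $O(s^{5/2}\log s)$ | $e^{\Theta(s)}$ |
| $k^2$ | $s^2-s+1$ | $O(s^5\log s)$ | at most $e^{O(s^2)}$ |

With weighted feedback, separation $O(s\log s)$ suffices for every capped schedule at every ratio.

The lower bounds use the cap, and we have proved none for uncapped schedules such as $k^2$. We do not claim that the exponent $5/2$ or the factor $\log s$ is optimal. The results concern worst-case signals, and the constants are too large to predict the outcome of a $200\times300$ experiment.

## 4 Conclusions

In [1], the function $f$ serves to speed up convergence and to avoid estimating the sparsity. For low-pass Fourier data, it also decides which signals can be recovered. Adding one index per iteration requires at most logarithmic separation. A capped schedule that runs ahead of this pace requires separation exponential in its lead, unless $N-M$ divides $N$. The loss arises in the feedback step, and weighting that step removes it.
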